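# The Limit Cost of the Iterative Learning Model Predictive Controller Can Depend Arbitrarily on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constrained linear systems, a fixed point of Learning Model Predictive Control (LMPC) is known to be optimal if it satisfies a Linear Independence Constraint Qualification (LICQ). We show that this test cannot be moved from the fixed point to the optimal trajectory, and that success with one horizon does not imply success with a longer one. For every $H$ we construct a fully actuated problem with four states whose optimal trajectory touches no constraint. By choosing only the first stored trajectory, we prescribe the limit cost separately for each horizon $N=2,\dots,H$, within a range and tolerance fixed in advance. Any chosen set of these horizons learns the exact optimum, while the others remain suboptimal by an arbitrarily large factor. Switching among these horizons after the first iteration does not change the outcome. Conversely, for fully actuated problems with positive definite weights and a strictly feasible optimum, only finitely many horizons can fail.

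## I. Introduction

LMPC repeats a control task and builds its terminal set and terminal cost from the trajectories already executed [1], [2]. The cost never increases from one iteration to the next. Whether it decreases to the optimal cost depends on the prediction horizon $N$.

The closest result is that of Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [3]. They prove that a fixed point reached in finitely many iterations is optimal if LICQ holds on its windows of $N-1$ steps, and they propose this test for selecting $N$. In their numerical example, $N=3$ fails with a small loss and $N=4$ succeeds. Like the earlier condition in [1], and a related one for uncertain systems in [4], the test concerns the trajectory to which learning converges.

Three improvements would make it a design rule:

1. LICQ might be needed only along the optimal trajectory.
2. If the test succeeds with horizon $N$, every longer horizon might succeed too.
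3. If a short horizon learns the optimum, a longer one might at least come within a universal factor of it.

We show that all three are false. Over any finite range of horizons, the limit costs can be prescribed independently to any accuracy (Theorem 1). We also identify what remains true for fully actuated systems: a strictly feasible optimum attracts the iterations locally, and all sufficiently long horizons find it (Theorem 2). Neither result assumes convergence in finitely many iterations.

It is known that a longer horizon can worsen the performance of an MPC law that does not learn [5]. Here the loss survives infinitely many learning iterations on a strictly convex problem. The form of Theorem 1 is inspired by the result that GMRES admits any nonincreasing convergence curve [6]. One step of the proof uses the exact perturbation argument for linear programs from [7], based on Hoffman's error bound [8].

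*Notation:* A trajectory is *admissible* if it satisfies the dynamics and the constraints. Its total cost is $J(\cdot)$. The interior of a set $S$ is $\operatorname{int}S$.

## II. Problem Formulation

As in [3], we consider

$$
J^*=\min\sum_{t=0}^\infty h(x_t,u_t)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t,\ \ x_t\in\mathcal X,\ \ u_t\in\mathcal U,\ \ x_0=x_S. \tag{1}
$$

Here $h(x,u)=x^\top Qx+u^\top Ru$, and the polyhedra $\mathcal X,\mathcal U$ have the origin in their interior. We work in a particularly favorable class.

**Assumption 1.** $B=I$, $Q\succ0$ and $R\succ0$. The optimal trajectory satisfies $x_t^*\in\operatorname{int}\mathcal X$ and $u_t^*\in\operatorname{int}\mathcal U$ for all $t$.

No inequality is then active at the optimum, and $B=I$ makes the equality constraints of every window independent. Hence the LICQ condition of [3] holds along the optimal trajectory for every $N\ge2$.

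By convexity, the optimal trajectory is that of the unconstrained linear quadratic regulator (LQR). We write $u=Kx$ for this regulator and $x^\top Px$ for its value function.

## III. Learning Model Predictive Control

### A. Stored Data and Policy

We are given a *first trajectory* $\boldsymbol x^0$, which is admissible, starts at $x_S$ and has finite cost. Let $J^i_t$ be the cost of iteration $i$ from time $t$ onward, and let $J^i=J^i_0$. Define

$$
V^j(x)=\min\Big\{\sum_{i\le j,\,t}\gamma^i_tJ^i_t\ :\ \sum_{i\le j,\,t}\gamma^i_tx^i_t=x,\ \ \sum_{i\le j,\,t}\gamma^i_t=1,\ \ \gamma\ge0\Big\}.
$$

The origin, which is the limit of every stored trajectory, counts as stored with cost zero. The domain of $V^j$ is the convex safe set.

At time $t$ of iteration $j$, a *plan* is an admissible path of $N_j$ steps from $x_t^j$ into the domain of $V^{j-1}$. Its cost is the sum of its stage costs plus $V^{j-1}$ at its terminal state. The LMPC applies the first input of the cheapest plan. Every iteration starts at $x_S$. The scheme in [3] has $N_j\equiv N$, and we let $N_j$ vary to cover adaptive horizons.

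### B. Properties

We use two standard facts from [2], see also [3, Propositions 1–2].

**(P1)** The LMPC is feasible at all times, and $J_t^j$ is at most the cost of any plan from $x_t^j$. In particular, $J_t^j\le J_t^i$ if $i<j$ and $x^j_t=x^i_t$. Thus $J^j$ is nonincreasing.

**(P2)** Every plan extends to an infinite admissible trajectory that costs no more than the plan. The extension is the corresponding convex combination of stored tails.

## IV. Dependence on the Horizon

### A. Arbitrary Limit Costs

**Theorem 1.** *Fix an integer $H\ge2$, a number $\Gamma>1$ and a tolerance $\varepsilon\in(0,1)$. There is a problem (1) with four states and diagonal weights that satisfies Assumption 1 and has the following property.*

*For every $r_2,\dots,r_H\in[1,\Gamma]$ there is a first trajectory such that, for all horizons $N_1,N_2,\ldots\in\{2,\dots,H\}$:*

*(a) If $r_{N_1}=1$, then $J^j\to J^*$ and the trajectories converge to the optimal one.*

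*(b) If $r_{N_1}>1$, then for every $j\ge1$,*

$$
\big|J^j/J^*-r_{N_1}\big|\le\varepsilon\qquad\text{and}\qquad J^j\ge(1+\varepsilon/4)J^*.
$$

**Proof:** The problem is given in Section V and analyzed in the Appendix. ∎

For example, take $r_N=1$ for even $N$ and $r_N=\Gamma$ for odd $N$. Every even horizon up to $H$ converges to a trajectory that passes the LICQ test. Every odd horizon in the range, given the same data, costs at least $(\Gamma-\varepsilon)J^*$ forever.

Improving the first trajectory can be just as harmful.

**Corollary 1.** *The problem of Theorem 1 has two first trajectories with the following behavior, for all horizons in $\{2,\dots,H\}$. From the more expensive one, $J^j\to J^*$. From the cheaper one, $J^j\ge(\Gamma-\varepsilon)J^*$ for all $j$.*

**Proof:** See Appendix D. ∎

### B. What a Strictly Feasible Optimum Guarantees

The next lemma is used for both Theorem 1(a) and the converse result.

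**Lemma 1.** *Let Assumption 1 hold and let $N_j\ge2$ for all $j$. Let $\mathcal O$ be a closed set on which*

$$
Kx\in\operatorname{int}\mathcal U,\qquad (A+K)x\in\mathcal X. \tag{2}
$$

*If $x_t^j\in\mathcal O$ for all $t$ and all large $j$, then $J^j\to J^*$ and the trajectories converge in $\ell^2$ to the optimal one.*

**Proof:** The costs are bounded, so a subsequence of trajectories converges pointwise to some $(\bar x,\bar u)$. By Fatou's lemma, this limit is square summable. Since $J^j$ converges, each $J^j_t$ also converges along the subsequence.

Fix $t$ with $\bar u_{t+1}\in\operatorname{int}\mathcal U$ and put

$$
G_t(z)=h(\bar x_t,z-A\bar x_t)+h(z,\bar x_{t+2}-Az).
$$

Let $z$ be a limit of admissible successors $z^j$ of $x_t^j$. Take consecutive indices $i<j$ of the subsequence and a small $\tau>0$. Consider the path that goes from $x_t^j$ to $(1-\tau)x^j_{t+1}+\tau z^j$, then to $x^i_{t+2}$, and then follows iteration $i$. Its second input is close to $\bar u_{t+1}$, so it gives a plan for large $i$. Applying (P1) and passing to the limit gives

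$$
G_t(\bar x_{t+1})\le G_t\big((1-\tau)\bar x_{t+1}+\tau z\big).
$$

Therefore

$$
\nabla G_t(\bar x_{t+1})^\top(z-\bar x_{t+1})\ge0. \tag{3}
$$

For large $t$ no constraint is active, so (3) holds for every $z$ near $\bar x_{t+1}$. All partial derivatives of the tail cost then vanish. By convexity, the tail of $\bar x$ is an LQR trajectory.

We now go backward. Suppose $\bar x$ follows the LQR from time $t+1$. By (2), inequality (3) applies with $z=(A+K)\bar x_t$. The Bellman inequality

$$
h(v,\bar x_{t+2}-Av)+\bar x_{t+2}^\top P\bar x_{t+2}\ge v^\top Pv
$$

is tight at $v=\bar x_{t+1}$. At that point, $G_t$ therefore has the same gradient as $h(\bar x_t,v-A\bar x_t)+v^\top Pv$. This strictly convex function is minimized at $z$, so (3) forces $\bar x_{t+1}=z$. By induction, $\bar x=x^*$.

For large $t$, a plan can jump from $x_t^j$ to the origin. Thus

$$
\lim_jJ^j\le\sum_{k<t}h(x_k^*,u_k^*)+h(x_t^*,-Ax_t^*),
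$$

and letting $t\to\infty$ gives $J^j\to J^*$. Finally, the optimum is unconstrained, so

$$
J^j-J^*=\sum_t h(x_t^j-x_t^*,\,u_t^j-u_t^*). \tag{4}
$$

This gives convergence in $\ell^2$. ∎

**Theorem 2.** *Under Assumption 1, there are $\delta>0$ and $\bar N$, independent of the first trajectory, with the following property. If all $N_j\ge2$, and either $J^0\le J^*+\delta$ or some $N_j\ge\bar N$, then $J^j\to J^*$.*

**Proof:** Condition (2) holds on a small closed neighborhood $\mathcal O$ of the compact set $\{x_t^*\}\cup\{0\}$. By (4), every trajectory of cost at most $J^*+\delta$ stays in $\mathcal O$ if $\delta$ is small. For large $N$, the plan that follows $x^*$ for $N-1$ steps and then jumps to the origin costs at most $J^*+\delta$. Apply (P1) and Lemma 1. ∎

The finite range of horizons in Theorem 1 is therefore necessary.

## V. The Example

### A. System and Cost

The state is $x=(y,a,f,q)$ and the input is $u=(u_y,u_a,u_f,u_q)$. Let

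$$
y^+=y+u_y,\qquad a^+=a+u_a,\qquad f^+=u_f,\qquad q^+=f+u_q,
$$

$$
\begin{aligned}
\mathcal X&=\{y\ge-\nu,\ \ q\ge-\tfrac12\},\\
\mathcal U&=\{u_y\le\nu,\ \ |u_f|\le u_y+1,\ \ 2|u_a-u_y|+|u_f|+u_q\le u_y+\tfrac12\},\\
h&=\theta y^2+a^2+\rho u_a^2+\eta\,(u_y^2+f^2+q^2+u_f^2+u_q^2),\\
x_S&=(L,0,f_0,0).
\end{aligned}
$$

The large initial value $f_0$ permits one large jump in $a$ at time zero. The first trajectory will make the size of this jump depend on $N_1$. Afterward, $y$ and $a$ descend together at full speed. A later plan that changes the jump must pay to rejoin the stored data, and we will show that it pays more than it gains.

The following quantities depend only on $H$:

$$
p=300H^2,\qquad\rho=p(p-1),\qquad m=100\rho,\qquad F(b)=\rho b(b-1)+\sum_{k=1}^{b-1}k^2,
$$

$$
E=F(H+1)+1\le3H^2p^2,\qquad E'=m^3+\rho m+1.
$$

The unconstrained problem splits into three blocks, with

$$
x^\top Px=P_yy^2+pa^2+\eta(\tfrac32f^2+q^2),\qquad Kx=(-k_yy,\,-a/p,\,0,\,-f/2). \tag{5}
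$$

Here $P_y>0$ solves $P_y^2=\theta(\eta+P_y)$, and $k_y=P_y/(\eta+P_y)$. Note that $P_y\to0$ as $\theta\to0$.

Choose the remaining parameters in this order:

1. Take an integer $L$ sufficiently large in terms of $H,\Gamma,\varepsilon$, and set $\bar J=L^3/(24\Gamma)$.
2. Take $0<\eta\le1/(20L)$ so small that $f_0:=\sqrt{2\bar J/(3\eta)}\ge L^4$.
3. Take $0<\theta\le\eta/L^2$ so small that $P_yL^2\le1$ and $P_yE\le(\eta/50)^2$.
4. Set $\nu=\theta/E'$.

None of these depends on $r_2,\dots,r_H$.

Condition (2) holds on

$$
\mathcal O=\{x\in\mathcal X:\ k_y|y|\le\tfrac1{50},\ \ |a|\le\tfrac p{10},\ \ f\ge-\tfrac16\}. \tag{6}
$$

Indeed, for $u=Kx$ we have $-1<u_y\le k_y\nu<\nu$ and

$$
2|u_a|+3|u_y|+u_q\le\tfrac15+\tfrac3{50}+\tfrac1{12}<\tfrac12,
$$

while $y^+\ge-\nu$ and $q^+\ge-\frac1{12}$.

The LQR trajectory from $x_S$ stays in $\mathcal O$ and has $y>0$ and $q\ge0$. Thus Assumption 1 holds, and

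$$
\bar J\le J^*\le\bar J+1. \tag{7}
$$

### B. Reachable States

Introduce the coordinates

$$
s=L-y,\qquad\ell=a+s,\qquad\tilde q=q+\tfrac12\ge0,\qquad w=u_y+1.
$$

Then $s_{t+1}=s_t+1-w_t$, and the input constraints read

$$
|f_{t+1}|\le w_t\le1+\nu,\qquad 2|\ell_{t+1}-\ell_t|+|f_{t+1}|+\tilde q_{t+1}\le w_t+f_t. \tag{8}
$$

Summing the second inequality gives, for $i<k$,

$$
2|\ell_k-\ell_i|+|f_k|+\tilde q_k\le f_i+\sum_{t=i}^{k-1}w_t. \tag{9}
$$

### C. Reference Trajectories

For an integer $b\in[H+1,L/2]$, put $t_b=3L-2b$. The trajectory $\xi^b$ starts at $x_S$. For $1\le k\le t_b$, its state $\xi_k^b$ has

$$
s=\min\{k,(2b+k)/3\},\qquad a=\max\{b-k,0\},\qquad f=0,
$$

with $q=f_0/2$ at $k=1$ and $q=-\frac12$ otherwise. For $k>t_b$ it is at the origin.

This trajectory satisfies (8). The pair $(w_k,\ell_{k+1}-\ell_k)$ equals $(0,b)$ at $k=0$, equals $(0,0)$ for $1\le k<b$, and equals $(\frac23,\frac13)$ for $b\le k<t_b$. The step to the origin uses $u=0$.

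The three terms $\eta(f_0^2+u_{q,0}^2+q_1^2)$ of its cost sum to $\bar J$. All other terms weighted by $\eta$ or $\theta$ sum to less than one. Hence

$$
J(\xi^b)\le\bar J+F(b)+1. \tag{10}
$$

Likewise, for $1\le t\le b$, its cost from time $t$ onward is at most

$$
\eta q_t^2+\sum_{k=t}^b(b-k)^2+\rho(b-t)+1. \tag{11}
$$

To horizon $N$ we assign

$$
b_N=\begin{cases}H+1,&r_N=1,\\[2pt]\Big\lfloor\frac L2\big(\max\{r_N-1,\varepsilon/2\}/\Gamma\big)^{1/3}\Big\rfloor,&r_N>1.\end{cases} \tag{12}
$$

In the second case, $b_N/L$ is bounded below by a positive constant depending only on $\Gamma$ and $\varepsilon$.

**Remark 1.** The weights and the margin $\nu$ are badly scaled, and the first trajectory constructed below is very long. Theorem 1 is a worst-case result. It prescribes nothing for horizons larger than $H$.

## VI. Conclusions

The LICQ test of [3] certifies the trajectory on which it is performed, and the certificate does not transfer to a run with a longer horizon. Even with a strictly feasible optimum, the limit costs for finitely many horizons can be set independently by the first trajectory. For fully actuated systems with positive definite weights, strict feasibility still ensures convergence from a nearly optimal first trajectory or with a sufficiently long horizon.

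## VII. Appendix: Proof of Theorem 1

Part A builds a first trajectory whose stored costs approximate a large multiple of a convex function $\Phi$. Part B shows that $\Phi$ guides the first iteration along $\xi^{b_{N_1}}$. Part C shows that a large initial jump is repeated in every later iteration. Part D collects the estimates.

### A. The First Trajectory

For $2\le k\le H$, let $g_k(s)=(H+1-s)^2-(s-k)^2$. This function is affine with slope at most $-2$. Define the convex function

$$
\Phi(x)=y+\max\Big\{0,\ \max_{2\le k\le H}\big[Lg_k(s)+|\ell-b_k|\big]\Big\}. \tag{13}
$$

**Lemma 2.** *Let $2\le N\le H$, $b=b_N$ and $\xi=\xi^b$.*

*(i) The unique minimizer of $\Phi$ over the states reachable from $x_S$ in $N$ steps is $\xi_N$.*

*(ii) For $2\le k\le t_b$, the unique minimizer of $\Phi$ over the states with $a\ge0$ reachable from $\xi_1$ in $k-1$ steps is $\xi_k$.*

**Proof:** (i) At $\xi_N$ we have $(s,\ell)=(N,b)$. The maximum in (13) is attained by the term $k=N$, because $g_N(N)>0$, $g_k(N)=g_N(N)-(N-k)^2$ and $|b-b_k|<L$. Every reachable state has $s\le N$, so

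$$
\Phi(x)\ge L-s+Lg_N(s)+|\ell-b|\ge\Phi(\xi_N).
$$

Equality requires $s=N$ and $\ell=b$. All $w_t$ then vanish, and (8) gives $f=\tilde q=0$, since $N\ge2$.

(ii) Put $W=k-s\ge0$. By (9),

$$
2|\ell-b|+|f|+\tilde q\le W. \tag{14}
$$

Suppose $k\le b$. If $W=0$, the state is $\xi_k$. If $W>0$, then $y$ is larger than at $\xi_k$, and every bracket in (13) is larger by at least $2LW-W/2$.

Suppose $k>b$. From $a\ge0$ and (14) we get $s\le\ell\le b+(k-s)/2$. Thus $s\le(2b+k)/3$, with equality only at $\xi_k$. So $\xi_k$ uniquely minimizes $y$. Since $\Phi\ge y$, it remains to check that $\Phi=y$ at $\xi_k$. This state lies on the half-line $s=\ell\ge H+1$. Each bracket is negative at the start of this half-line and decreases along it. ∎

List the distinct states $\xi_k^{b_N}$, for $2\le N\le H$ and $2\le k\le t_{b_N}$, as $z_1,\dots,z_M$ in order of nonincreasing $\Phi$. The last is $z_M=(0,0,0,-\frac12)$, the only one with $y=0$, and $\Phi(z_M)=0$. Put

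$$
z_0=(L,0,0,-\tfrac12),\qquad\phi_0=\max\{\Phi(z_0),\Phi(z_1)\},\qquad\phi_i=\Phi(z_i)\quad(i\ge1).
$$

All the $z_i$ lie in the plane $f=0$, $q=-\frac12$. The input $(0,0,0,-\frac12)\in\operatorname{int}\mathcal U$ holds every point of this plane fixed. We can therefore rest at $z_i$, at a cost $h_i>0$ per step, and traverse any segment between these points in finitely many small steps.

Given a large number $\Lambda$, the first trajectory does the following:

1. It moves from $x_S$ to $z_0$ in one step.
2. For $i=1,\dots,M$, it traverses the segment from $z_{i-1}$ to $z_i$ and then rests at $z_i$ for $\lceil\Lambda(\phi_{i-1}-\phi_i)/h_i\rceil$ steps.
3. It moves from $z_M$ to the origin and stays there.

The set $\mathcal S$ of visited states is finite, does not depend on $\Lambda$, and lies in $\{y\ge0,\ a\ge0\}$. At the last visit to $z\in\mathcal S$, the remaining cost has the form

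$$
\Lambda\phi(z)+e_\Lambda(z). \tag{15}
$$

Here $\phi$ is independent of $\Lambda$, and $e_\Lambda\ge0$ is bounded uniformly in $\Lambda$. Convexity gives $\Phi\le\phi_{i-1}$ on the $i$-th segment. Consequently,

$$
\phi\ge\Phi\ \text{ on }\mathcal S,\qquad\phi(z_i)=\Phi(z_i)\ \text{ for }i\ge1. \tag{16}
$$

### B. The First Iteration

**Lemma 3.** *For all sufficiently large $\Lambda$, the following holds. Let $N=N_1$, $b=b_N$ and $\xi=\xi^b$. Then $x_t^1=\xi_t$ for $t\le b-N+1$, and $J^1\le J(\xi)$.*

**Proof:** By (15), each optimization in iteration 1 minimizes, over a polyhedron of inputs and weights $\gamma$,

$$
\Lambda\sum_{z\in\mathcal S}\gamma_z\phi(z)+\Big[\text{stage costs}+\sum_{z\in\mathcal S}\gamma_ze_\Lambda(z)\Big].
$$

For $t\le3L$, these polyhedra are uniformly bounded by (8). The bracket is therefore Lipschitz on them, with a constant $C_1$ independent of $\Lambda$.

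Hoffman's bound [8] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, where the constant depends only on the constraint matrix. Suppose a feasible point exceeds the minimum of $\sum\gamma_z\phi(z)$ by $g>0$. It then lies within distance $C_2g$ of a minimizer, with $C_2$ independent of $\Lambda$ and of the current state. For $\Lambda>C_1C_2$, such a point is not optimal. So the LMPC minimizes $\sum\gamma_z\phi(z)$ exactly.

By (16) and convexity, this sum is at least $\Phi$ of the terminal state, and equality is attainable at each $z_i$, $i\ge1$. Hence, whenever such a $z_i$ uniquely minimizes $\Phi$ among the feasible terminal states, the optimal plan ends there.

At $t=0$, Lemma 2(i) shows that the plan ends at $\xi_N$. By (8), it agrees with $\xi$ except possibly in $q_1$. That coordinate enters the cost only through $\eta[(q_1-f_0)^2+q_1^2]$, so $q_1=f_0/2$.

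For $1\le t\le t_b-N$, shift the previous plan and append the next step of $\xi$. This gives a plan ending at $\xi_{t+N}$. Every feasible terminal state has $a\ge0$ and is reachable from $\xi_1$ in $t+N-1$ steps. By Lemma 2(ii), the optimal plan also ends at $\xi_{t+N}$. If $t+N\le b$, this forces all $w_k=0$, and so $x_{t+1}^1=\xi_{t+1}$.

Compare each optimal plan with the shifted plan, which has the same terminal state. By induction, the cost incurred before time $t$ plus the stage costs planned at time $t$ is at most the cost of the first $t+N$ steps of $\xi$. At $t=t_b-N$ the terminal cost is $V^0(z_M)\le h(z_M,0)$. Then (P1) gives $J^1\le J(\xi)$. ∎

### C. The Later Iterations

**Lemma 4.** *Suppose $r_{N_1}>1$. Put $b=b_{N_1}$, $\xi=\xi^b$ and $T=b-m$. If $L$ and then $\Lambda$ are sufficiently large, then $x_t^j=\xi_t$ for all $j\ge1$ and $t\le T$.*

**Proof:** Lemma 3 gives the case $j=1$. Assume the claim for iterations $1,\dots,j-1$, and write $N=N_j$. Constants in $O(\cdot)$ depend only on $H$.

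*Step 1: the stored tails.* For $1\le i<j$, (P1), Lemma 3 and (11) give $J_T^i\le E'$. Thus $|a_t^i|\le\sqrt{E'}$ for $t\ge T$.

Also $y_T\ge1$ and $u_y\le\nu$. Reaching $y>y_T+1$ would require more than $1/\nu$ instants with $y>1$, at a cost above $\theta/\nu=E'$. Every state of these tails, and also the origin, therefore satisfies

$$
s\ge b-m-1,\qquad|a|\le\sqrt{E'},\qquad|f|\le2. \tag{17}
$$

*Step 2: a lower bound on the terminal cost.* For $t\le T$, put $c_t=J_t^{j-1}$. This is the smallest of the costs $J^i_t$ with $1\le i<j$. Let $\sigma=c_N-c_{N+1}$, the stage cost of $\xi$ at time $N$. Then

$$
\sigma=b^2+O(b),\qquad c_N\le b^3/3+O(b).
$$

We claim that

$$
V^{j-1}(x)\ge\Psi(x):=c_N+\sigma\big(N-s+|\ell-b|\big)-f. \tag{18}
$$

Since $\Psi$ is convex, it suffices to compare it with each stored cost.

- At $\xi_t$, for $1\le t\le T$, we have $\Psi=c_N+\sigma(N-t)$. This is at most $c_t$, because the stage costs along this part of $\xi$ are nonincreasing.
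- At $x_S$, we have $\Psi\le O(L^3)-f_0<0$.
- At a state satisfying (17), we have $|\ell-b|\le s-b+O(1)$. Hence $\Psi\le-\frac23b^3+O(b^2)<0$. This covers the tails, $z_M$ and the origin.
- Every other state of iteration 0 has $y>0$. By (15) and (16), its stored cost is at least $\Lambda y$. There are finitely many such states, and $\Psi$ is bounded on them independently of $\Lambda$ and $j$. The comparison holds for large $\Lambda$.

*Step 3: the jump is repeated.* Consider an optimal plan $x_0,\dots,x_N$ from $x_S$. Put

$$
W=\sum_{t<N}w_t=N-s_N,\qquad D=|\ell_N-b|.
$$

By (8) and (9), for $1\le t\le N$,

$$
0\le t-s_t\le W,\qquad|f_t|\le W,\qquad|\ell_t-b|\le D+W/2,
$$

and $\tilde q_t\le W$ for $t\ge2$. So every state and input coordinate of the plan differs from that of $\xi$ by $O(W+D)$, except possibly $u_{q,0}$ and $q_1$.

The joint cost of these two exceptions is already minimal along $\xi$. The partial derivatives of the stage costs along $\xi$ in all other free coordinates are $O(b)$. By convexity, the plan saves at most $O(b)(W+D)$ in stage costs relative to $\xi$.

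By (18), its terminal cost is at least $c_N+(\sigma-1)(W+D)$. Following $\xi$ has terminal cost at most $c_N$. Since $\sigma=b^2+O(b)$ and $b$ is large, optimality forces $W=D=0$. As before, $q_1=f_0/2$, so $x_1^j=\xi_1$.

*Step 4: the descent is repeated.* Suppose $x_t^j=\xi_t$ with $1\le t<T$, and put $\alpha=b-t>m$. Take an optimal plan, extend it by (P2), and now let $W=w_t+w_{t+1}$. By (9),

$$
a_k\ge b-k+\tfrac12\sum_{i=t}^{k-1}w_i\qquad(k\ge t).
$$

The extension therefore costs at least

$$
\eta q_t^2+\sum_{k=t}^b(b-k)^2+W\,\frac{(\alpha-1)(\alpha-2)}2.
$$

It costs at most $J_t^1$, which is bounded by (11). Thus $W(\alpha-1)(\alpha-2)/2\le\rho\alpha+1$, and so $W\le1$.

Replace the planned state $x_{t+1}$ by $\xi_{t+1}$ and keep all other planned states. The new second step has $w=W\le1$, and (9) shows that it satisfies (8). The result is again a plan, with the same terminal state.

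We compare the two costs.

- The term $a_{t+1}^2$ decreases by at least $(\alpha-1)w_t\ge100\rho w_t$.
- The term $\theta y_{t+1}^2$ does not increase.
- The only other affected coordinates are $f_{t+1}$, $q_{t+1}$ and the eight coordinates of $u_t,u_{t+1}$. In both plans, each has magnitude at most $\frac32$. Each changes by at most $\frac32w_t$ and has weight at most $\rho$. Together they add at most $45\rho w_t$.

Optimality therefore forces $w_t=0$, and (8) gives $x_{t+1}^j=\xi_{t+1}$. This completes both inductions. ∎

### D. Completion of the Proofs

*Theorem 1(b).* Let $b=b_{N_1}$. By (10) and Lemmas 3 and 4, for every $j\ge1$,

$$
\bar J+\sum_{t=1}^{T}(b-t)^2\le J^j\le\bar J+F(b)+1.
$$

Both bounds equal $\bar J+b^3/3+O(L^2)$. By (7) and (12),

$$
J^j/J^*=\max\{r_{N_1},\,1+\varepsilon/2\}+O(\Gamma^2/L).
$$

Take $L$ large enough that the error is below $\varepsilon/4$.

*Theorem 1(a).* Here $b_{N_1}=H+1$, so Lemma 3 and (10) give $J^j\le\bar J+E$ for all $j\ge1$. The $(f,q)$ block of any trajectory from $x_S$ costs at least $\bar J$. The other two blocks thus cost at most $E$ together. By (5), at every time,

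$$
P_y(y_t^j)^2\le E,\qquad p(a_t^j)^2\le E.
$$

The choice of parameters gives $k_y|y_t^j|\le\sqrt{P_yE}/\eta\le\frac1{50}$ and $|a_t^j|\le p/10$.

It remains to bound $f$ from below. If a plan from time $t$ has $f_{t+1}<0$, raising $f_{t+1}$ toward zero with all other state coordinates fixed preserves (8). Since $N_j\ge2$, this coordinate enters the cost only through

$$
\eta\big[2f_{t+1}^2+(q_{t+2}-f_{t+1})^2\big].
$$

As $q_{t+2}\ge-\frac12$, this expression is strictly decreasing for $f_{t+1}<-\frac16$. Hence $f^j_{t+1}\ge-\frac16$. All states of iterations $j\ge1$ lie in the set (6), and Lemma 1 applies. ∎

*Corollary 1.* For the expensive trajectory, take all $r_N=1$ in Part A. It leads to the optimum, and its cost tends to infinity with $\Lambda$. For the cheap trajectory, take $\xi^b$ with $b$ given by (12) for $r_N=\Gamma$. The induction of Lemma 4 applies with $\xi^b$ in the role of iteration 1 and no earlier data. The estimate for part (b) then gives the claim. ∎
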